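# Tight bounds on the number of splits needed to tune the ElasticNet

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation is usually run on a small sample of the possible training/validation splits. Balcan, Khodak, Sharma and Talwalkar showed that $\tilde O(p^2/\epsilon^2)$ random splits suffice to tune an ElasticNet with $p$ features to within $\epsilon$ of exhaustive cross-validation. Later work lowered this to $O(p/\epsilon^2)$. We determine how much further it can be lowered.

Suppose there are $\Theta(p)$ examples, a constant fraction is held out, and the splits are generated from a seed with $R$ possible values. We show that $\Theta((p+p^3/R)/\epsilon^2)$ splits are necessary and sufficient. Thus no data-independent design beats independent sampling by more than a constant factor, and deterministic designs are worse by a factor of $p^2$. Constructing a good deterministic design in polynomial time would prove $\mathsf P=\mathsf{BPP}$. For leave-one-out cross-validation the known bound can be improved, and the answer is $\Theta(p/\epsilon)$ distinct folds.

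The lower bounds hold already for LASSO. They follow from a structural result: on one fixed dataset, the held-out predictions can evaluate any linear-size ReLU circuit on bits read from the split and from the regularization parameter.

## 1 Introduction

Let $D=(X,y)$ be a dataset with rows $x_1,\dots,x_m\in\mathbb R^p$ and labels $y_1,\dots,y_m$. When a set $V\subset[m]$ is held out, the ElasticNet [ZH05] computes

$$\beta_V(\lambda)\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \sum_{i\notin V}(y_i-\langle x_i,\beta\rangle)^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2. \tag{1}$$

LASSO is the case $\lambda_2=0$. Exhaustive cross-validation selects $\lambda=(\lambda_1,\lambda_2)$ by minimizing the validation error averaged over all $V$ of a given size $k$. Each split requires new fits, so in practice only some splits are used.

Balcan, Khodak, Sharma and Talwalkar [BKST22] asked how many are enough. They treated a random split as a random problem instance and deduced that, for bounded losses, $\tilde O(p^2/\epsilon^2)$ draws give a parameter within $\epsilon$ of the exhaustive optimum. This covers both Monte Carlo and leave-one-out cross-validation. The pseudo-dimension bound of [BNS23] improves the count to $O(p/\epsilon^2)$.

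One might expect far fewer splits to suffice. Only two numbers are being tuned, all the instances come from one dataset, and the user may replace independent splits by repeated $K$-fold partitions or a balanced design. We show that when a constant fraction is held out, none of this helps in the worst case. Our contributions are as follows.

- We prove a structural result (Theorem 2.1) that embeds an arbitrary ReLU circuit in the held-out predictions of one dataset. It describes these predictions for every split and every $\lambda$.
- We find the optimal number of splits when $m$, $k$ and $m-k$ are all $\Theta(p)$ (Theorem 3.1). It is $\Theta(p/\epsilon^2)$ for randomized schedules and $\Theta(p^3/\epsilon^2)$ for deterministic ones, with a tight trade-off in between. The lower bound allows arbitrary dependence among the splits and arbitrary nonnegative weights.
- We show that an explicit deterministic schedule of polynomial size would imply exponential circuit lower bounds (Theorem 3.4).
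- For leave-one-out we improve the bound to $O(p/\epsilon)$ distinct folds and prove a matching lower bound (Theorem 4.1).

**Key challenges and insights.** A lower bound across unrelated instances may design each instance separately. Here an arbitrary constant fraction of a single dataset is deleted, and the construction must survive the deletion while also reading it. We express the wiring of the circuit as linear constraints on $\beta$ and protect them with an erasure code. A few unprotected rows report whether they were held out.

A second difficulty is that the tuner may choose any $\lambda$, including values at which the $\ell_2$ penalty disables the gates. Our gates clip their input to an interval whose width is set by an earlier gate. Wherever the computation is unreliable this width is nearly zero, so the predictions stay bounded and offer no advantage.

### 1.1 Related work

The closest results are those of [BKST22] and [BNS23]. The latter also shows that the pseudo-dimension is $\Omega(p)$. That bound concerns freely chosen instances and requires no margin, so it does not give a lower bound on the number of splits of one dataset. Later work treats general structured losses [LNN26, NN26] and distribution-dependent guarantees [BGS25], again across instances.

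Monte Carlo and balanced incomplete cross-validation were studied for model selection by Shao [Sha93]. Lower bounds for $K$-fold cross-validation as an estimator of population risk appear in [NUW26]. Our benchmark, as in [BKST22], is the exhaustive score on the given dataset.

Exponentially long regularization paths are due to [GJM12, MY12]. Sharma [Sha26] uses them to encode bits in $\lambda_1$ and prove that LASSO tuning is NP-hard. Sugishita and Carvalho [SC25] extract digits from a scalar using a linear program with widely separated costs, and our separation of scales is of the same kind. Those constructions have a fixed training set or constraint system.

We also borrow iterated tent maps [Tel16], bit extraction [BHLM19], Reed–Solomon codes, polynomial hashing, and offset Rademacher averages [LRS15]. Theorem 3.4 uses the standard observation that the range of a pseudorandom generator is hard to recognize.

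## 2 Preliminaries and a Key Structural Result

Let $\Lambda=(0,\infty)\times[0,\infty)$. When $\lambda_2=0$ we take the minimizer of (1) with least Euclidean norm, which is the limit of the solutions as $\lambda_2\downarrow0$. A *split* is a set $V\subset[m]$ of size $k$. Define

$$\ell(\lambda,V)=\frac1k\sum_{i\in V}\big(y_i-\langle x_i,\beta_V(\lambda)\rangle\big)^2,\qquad \mathrm{CV}(\lambda)=\mathbb E_V\,\ell(\lambda,V),$$

where the expectation is over a uniform split.

**Definition 1 (Boundedness).** A dataset is *bounded* if all entries of $X$ and $y$ lie in $[-1,1]$, and so does $\langle x_i,\beta_V(\lambda)\rangle$ for every $\lambda\in\Lambda$, split $V$ and $i\in V$. In particular, $0\le\ell\le4$.

**Definition 2 (Plans and schedules).** A *plan* consists of splits $V_1,\dots,V_n$ and weights $w_j\ge0$ with sum one. Its score is $\widehat{\mathrm{CV}}(\lambda)=\sum_jw_j\ell(\lambda,V_j)$. A *schedule* is a distribution over plans that depends on the dataset only through its dimensions. It has *$R$ seeds* if it is supported on at most $R$ plans, with $R=\infty$ meaning no restriction.

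The *excess* of a plan is $\mathrm{CV}(\hat\lambda)-\inf\mathrm{CV}$, where $\hat\lambda$ minimizes $\widehat{\mathrm{CV}}$. To cover ties and unattained infima, we take the largest limit of this quantity along minimizing sequences. Our lower bounds hold along every minimizing sequence, so they do not rely on tie-breaking.

A *circuit* is a sequence of gates. Each gate computes $(A)_+=\max\{A,0\}$ for a real affine function $A$ of the inputs and earlier gates. The outputs are affine functions of the inputs and gates.

### 2.1 Circuit structure of the held-out predictions

Our datasets have two *control rows*, $d$ *switch rows* and $b$ *probe rows*, all with label 1. The remaining *code rows* have label 0. A split is *live* if it holds out neither control row. The vector $s(V)\in\{0,1\}^d$ indicates which switch rows are in the training set.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $f:\{0,1\}^r\times\{0,1\}^d\to[0,\frac12]^b$ be computed by a circuit with $g$ gates, where $r,b\ge1$. Let $0<\gamma\le\frac14$, and suppose $\min\{p,m-k\}\ge C_0(g+r+d+b)$. Then there are a bounded dataset and maps $\alpha:\Lambda\to[0,\frac12]$ and $z:\Lambda\to\{0,1\}^r$ such that:*

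1. *For every $\lambda$ and $V$, the prediction on the $i$th probe row, if it is held out, is within $\gamma$ of*
$$\mathbb I\{V\text{ live}\}\cdot\min\{\alpha(\lambda),\,f_i(z(\lambda),s(V))\}.$$
*All other held-out predictions are within $\gamma$ of zero.*
2. *Every $z\in\{0,1\}^r$ equals $z(\lambda)$ for some $\lambda$ with $\alpha(\lambda)=\frac12$. One may require either $\lambda_2=0$ or $\lambda_2>0$.*

We first describe the family of datasets. Take a sequence of *nodes*: $d+2$ input nodes for the control and switch rows, then some clip nodes, then $b$ probe nodes. Node $j$ has a variable $a_j$ and a scale $\delta_j=\eta^{2j}$, where $\eta>0$ is small. Each clip node also has two slack variables $\xi_j,\xi_j'$, and $\xi$ denotes the vector of all slacks. In the table, $L_j$ and $u_j$ are fixed linear forms in the variables of earlier input and clip nodes.

| Node | Its coordinates of $\beta$ | Prediction on its row |
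|---|---|---|
| input | $\delta_ja_j$ | $a_j$ |
| clip | $\delta_j(a_j-L_j),\ \ \delta_j(a_j+L_j+\xi_j),\ \ \eta\delta_j(a_j-u_j-\xi'_j)$ | no row |
| probe | $\delta_j(a_j-u_j)$ | $a_j$ |

The $i$th code row predicts $M\langle v_i,\xi\rangle$, where $v_i=(1,i,\dots,i^{\dim\xi-1})$ and $M$ is large. The map $(a,\xi)\mapsto\beta$ is linear and block triangular with invertible diagonal blocks. All the predictions are therefore linear in $\beta$, and they define $X$.

Write $\operatorname{clip}(u;c)$ for the projection of $u$ onto $[-c,c]$, and put

$$\sigma_j=\frac{(1-\lambda_1\delta_j/2)_+}{1+\lambda_2\delta_j^2},\qquad \kappa_j=\frac{\eta\lambda_1}{4\lambda_2\delta_j}\in(0,\infty].$$

**Lemma 2.2.** *Suppose $m-k\ge\dim\beta$. If $\eta$ is small enough and $M$ is large enough given $\eta$, then every minimizer of (1) satisfies the following, for all $\lambda$ and $V$.*

- *(a) Every code row has prediction at most $\eta$ in absolute value.*
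- *(b) An input node has $a_j=O(\eta)$ if its row is held out, and $a_j=\sigma_j+O(\eta)$ otherwise.*
- *(c) A clip node has $a_j=\operatorname{clip}(u_j;\min\{|L_j|,\kappa_j\})+O(\eta)$.*
- *(d) A held-out probe node has $a_j=u_j$.*

*The implied constants depend only on the nodes and their linear forms.*

The lemma is proved in Appendix B.

*Proof of Theorem 2.1.* We first build a circuit that decodes $z$ from one number, and then realize that circuit with clip nodes.

*Decoding.* For $t\in[0,1]$, let $\tau_1=(2t-1)_+$ and $\tau_{i+1}=1-|2\tau_i-1|$. Set $z_i(t)=\mathbb I\{\tau_i>\frac12\}$ for $i\le r$, and $\alpha(t)=(\tau_{r+2}-\frac12)_+$. Every $z$ occurs with $\alpha=\frac12$ at some $t\in(\frac12,1)$: start from $\tau_{r+1}=\frac12$ and take preimages on the prescribed sides of $\frac12$.

If $\tau_i=\frac12$ for some $i\le r$, then $\tau_{r+2}=0$. The tent map is 2-Lipschitz, so $\alpha(t)>0$ implies $|\tau_i-\frac12|>2^{-r-2}$. A steep two-gate ramp $\tilde z_i(t)$ therefore equals $z_i(t)$ whenever $\alpha(t)>0$. It follows that

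$$F_i(t,s):=\min\{\alpha(t),f_i(z(t),s)\}=\big(\min\{\alpha(t),f_i(\tilde z(t),s)\}\big)_+$$

is computed by a circuit with $O(g+r+b)$ gates. We have $F_i=0$ for $t\le\frac12$, and hence $0\le F_i\le t$ for all $t$.

*Wiring.* Nodes 1 and 2 belong to the control rows. The first clip node $j_0$ has $L_{j_0}=a_1$ and $u_{j_0}=a_2$. Every later clip node has $L_j=a_{j_0}$. Define
$$t(\lambda)=\min\{\sigma_1,\kappa_{j_0}\},\qquad \alpha(\lambda)=\alpha(t(\lambda)),\qquad z(\lambda)=z(t(\lambda)).$$
On the axis $\lambda_2=0$, and also on the open quadrant, $t$ is continuous with infimum 0 and supremum 1. This proves part 2.

Let $B\ge1$ bound all gate values of $F$ on $[0,1]\times\{0,1\}^d$, and set $\nu=\gamma/B$. Represent the input $t$ by $a_{j_0}$, the constant 1 by $a_2$, and $s_i$ by $a_{i+2}$. For each gate $(A)_+$ in turn, let $\tilde A$ be the linear form obtained by substituting the representations into $A$. Add a clip node with $u_j=\nu\tilde A-a_{j_0}$, and represent the gate by $(a_j+a_{j_0})/\nu$. This implements the identity
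$$\operatorname{clip}(\nu A-t;\,t)+t=\nu(A)_+\qquad\text{for }\nu A\le2t. \tag{2}$$
Finally, for each output add a clip node whose form $u_j$ represents $F_i$. The variable of that node serves as the form $u$ of the $i$th probe node.

*Live splits with $t(\lambda)\ge\gamma/2$.* Take $\eta\le\gamma/2$. Since $\sigma_1\ge\eta$, we have $\lambda_1\delta_1\le2$ and $\lambda_2\delta_1^2\le1/\eta$. Thus $\sigma_j=1-O(\eta)$ for $j\ge2$. Lemma 2.2 shows that $a_2$, $a_{i+2}$ and $a_{j_0}$ are within $O(\eta)$ of $1$, $s_i(V)$ and $t(\lambda)$ respectively.

For $j>j_0$ we have $\kappa_j\ge\kappa_{j_0}/\eta^2\ge1/\eta$. Hence $a_j=\operatorname{clip}(u_j;t(\lambda))+O(\eta)$ at every later clip node. Identity (2) applies because $\nu B=\gamma\le2t(\lambda)$. By induction, every gate is represented with error $O(\eta)$. Since $0\le F_i\le t$, a held-out probe predicts $F_i(t(\lambda),s(V))+O(\eta)$.

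*All other cases.* The claimed prediction is now zero. If $V$ is not live, then $a_1$ or $a_2$ is $O(\eta)$, and so is $a_{j_0}$. If $V$ is live and $t(\lambda)<\gamma/2$, then $|a_{j_0}|\le\gamma/2+O(\eta)$. In both cases Lemma 2.2(c,d) bounds every held-out probe prediction by $\gamma/2+O(\eta)$ in absolute value.

Parts (a) and (b) of the lemma cover the other held-out rows. Taking $\eta$ small proves part 1.

The construction uses $O(g+r+d+b)$ features, and we pad it with zero columns. Replacing $X$ by $cX$ and $\lambda$ by $(c\lambda_1,c^2\lambda_2)$ preserves all predictions, so we can scale the entries of $X$ into $[-1,1]$. ∎

We call $z$ the *state*. Let $\psi(x)=1-(1-x)^2$, which is increasing on $[0,\frac12]$ with $\psi(\frac13)=\frac59$ and $\psi(\frac12)=\frac34$. Define the *gain*
$$G(z,V)=\frac{\mathbb I\{V\text{ live}\}}k\sum_{\text{probes }i\in V}\psi\big(f_i(z,s(V))\big).$$
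Let $G(z)$ and $\hat G(z)$ be its averages over all splits and over a given plan.

**Corollary 2.3.** *Partition the states into planted states and decoys. If $\max_{\rm decoy}\hat G>\max_{\rm planted}\hat G+6\gamma$, then the excess of the plan is at least $\max_{\rm planted}G-\max_{\rm decoy}G-6\gamma$.*

*Proof.* By Theorem 2.1, $\ell(\lambda,V)$ is at least $\frac1k\sum_{i\in V}y_i^2-G(z(\lambda),V)-3\gamma$. When $\alpha(\lambda)=\frac12$, it is at most the same expression with $+3\gamma$. Every state occurs with $\alpha=\frac12$. A minimizing sequence for $\widehat{\mathrm{CV}}$ therefore eventually has only decoy states. Averaging the same two inequalities over all splits gives the claim. ∎

## 3 Cross-Validating the ElasticNet

We now hold out a constant fraction of the data. Section 3.1 determines the number of splits, and Section 3.2 concerns the cost of finding them.

### 3.1 Randomized and Deterministic Schedules

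Let $\mathcal E(n,R)$ be the infimum, over schedules with $n$ splits and $R$ seeds, of the worst expected excess on a bounded dataset.

**Theorem 3.1.** *Fix $\rho\in(0,\frac12]$. There are $c,C,p_0>0$, depending only on $\rho$, such that the following holds. Suppose $\rho m\le k\le(1-\rho)m$, $\ \rho m\le p\le m/\rho$, $\ p\ge p_0$ and $n\le2^{cp}$. Then for every $1\le R\le\infty$,*
$$c\,\min\Big\{1,\sqrt{\tfrac{p+p^3/R}{n}}\Big\}\ \le\ \mathcal E(n,R)\ \le\ C\,\min\Big\{1,\sqrt{\tfrac{p+p^3/R}{n}}\Big\}.$$

Some exponential limit on $n$ is needed, since a plan containing all $\binom mk$ splits has no excess.

For the lower bound we hash the splits into buckets and give them random signs. A decoy then chooses one sign per bucket so as to look good on the plan. The next two lemmas, proved in Appendix C, show that this is cheap to compute and that it works.

**Lemma 3.2.** *Let $q\ge2$ and $N\le q^3$ be powers of two.*

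1. *There is a random function $\{0,1\}^q\to[N]$ with uniform, 4-wise independent values that is always computed by a circuit with $O(q)$ gates.*
2. *Every function $\{0,1\}^{3\log_2q}\to\{0,1\}$ is computed by a circuit with $O(q)$ gates.*

Let $I:\{0,1\}^q\to[N]$ and $\chi:\{0,1\}^q\to\{\pm1\}$ be independent functions from part 1. For a distribution $\pi$ on $\{0,1\}^q$, define
$$\operatorname{disc}(\pi)=\max_{\zeta\in\{\pm1\}^N}\sum_s\pi(s)\,\zeta_{I(s)}\,\chi(s),\qquad \Delta=\frac1{5\sqrt{1+n/N}}.$$

**Lemma 3.3.** *For every $\pi$ we have $\mathbb E\operatorname{disc}(\pi)\le\sqrt{N\max_s\pi(s)}$. If $\pi$ is supported on at most $n$ points, then $\Pr[\operatorname{disc}(\pi)\ge\Delta]\ge\frac1{24}$.*

*Proof of Theorem 3.1.* We prove the upper bound first.

*Upper bound.* Suppose $R$ is finite. Draw $Rn$ independent uniform splits and divide them into $R$ plans with equal weights. Consider the functions
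$$(l,V)\mapsto\ell_D(\lambda^{(l)},V),\qquad l\in[R],$$
indexed by a bounded dataset $D$ and parameters $\lambda^{(1)},\dots,\lambda^{(R)}$ with $\lambda_2>0$. They have $Q=m(p+1)+2R$ real parameters.

As in [BKST22, BNS23], enumerate the $3^p$ sign patterns of the solution. Let $T=[m]\setminus V$. For support $E$ and signs $\varsigma$, the candidate solution is
$$\beta_E=(X_{T,E}^\top X_{T,E}+\lambda_2\mathrm{Id})^{-1}(X_{T,E}^\top y_T-\lambda_1\varsigma/2).$$
At most $2p$ inequalities check its optimality, and one more compares its loss with a threshold. Encode $l$ and $V$ by indicator vectors and clear the positive determinant. All these inequalities then become polynomial, of degree $O(p)$. By Theorem A.1 the pseudo-dimension is $O(Qp)$.

The excess of a plan is at most $\sup_\lambda(\mathrm{CV}-\widehat{\mathrm{CV}})+\sup_\lambda(\widehat{\mathrm{CV}}-\mathrm{CV})$. By continuity, these suprema may be taken over $\lambda_2>0$. Theorem A.2 now shows that, for some draw of the splits, the average excess of the $R$ plans is
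$$O\Big(\sqrt{Qp/(Rn)}\Big)=O\Big(\sqrt{(p+mp^2/R)/n}\Big)$$
simultaneously for all bounded $D$. The schedule picks one of these plans uniformly. For $R=\infty$, use $R=mp$. The excess is also always at most 4.

*The hard dataset.* Fix a schedule. Take a power of two $q=\Theta(p)$ with $q\le\rho m/2$, small enough for Theorem 2.1 to apply to the circuit below. Use $d=b=q$, and assign the roles to the rows by a uniformly random permutation. Let
$$\omega(V)=\mathbb I\{V\text{ live}\}\,\frac{|V\cap\text{probes}|}{k},\qquad \bar\omega=\mathbb E_V\,\omega(V)=\frac{(m-k)(m-k-1)}{m(m-1)}\cdot\frac q{m-2}.$$
Thus $\bar\omega$ is at least a positive constant depending on $\rho$. For a plan, put $W=\sum_jw_j\omega(V_j)$. Define distributions $\pi$ and, when $W>0$, $\hat\pi$ by
$$\pi(s)=\frac{\mathbb E_V[\omega(V)\,\mathbb I\{s(V)=s\}]}{\bar\omega},\qquad \hat\pi(s)=\frac{\sum_jw_j\,\omega(V_j)\,\mathbb I\{s(V_j)=s\}}{W}.$$

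All $b$ outputs of $f$ will be equal. One state bit distinguishes planted states from decoys. A planted state outputs the constant $f^*$ with $\psi(f^*)=\frac38(1+\frac\Delta2)$. A decoy specifies a word $\zeta\in\{\pm1\}^N$ and outputs $\frac14(1+\zeta_{I(s)}\chi(s))$, so that $\psi(f)=\frac38(1+\zeta_{I(s)}\chi(s))$. The available words depend on $R$.

- If $R>q^2$, take $N=q$ and let $q$ state bits spell out $\zeta$.
- If $R\le q^2$, round $R$ up to a power of two $R'$ and take $N=q^3/R'$. For each plan in the support of the schedule with $W>0$, store a word attaining $\operatorname{disc}(\hat\pi)$. The words fit in a table of $q^3$ bits, and $\log_2R'$ state bits select one.

In both cases $N=\Theta(p+p^3/R)$, and Lemma 3.2 gives a circuit with $O(q)$ gates. In both cases some decoy attains $\operatorname{disc}(\hat\pi)$ for whichever plan is drawn. Apply Theorem 2.1 with $\gamma=\bar\omega\Delta/128$. The resulting dataset depends on the permutation, the hashes and the schedule, but not on the plan that is drawn.

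*Three events.* Under the random permutation, $W\in[0,1]$ has mean $\bar\omega$. So $W\ge\bar\omega/2$ with probability at least $\bar\omega/2$. Condition on a plan and a permutation for which this holds. By Lemma 3.3, $\operatorname{disc}(\hat\pi)\ge\Delta$ with probability at least $\frac1{24}$.

Revealing the switch rows one at a time gives
$$\max_s\pi(s)\le\frac1{\bar\omega}\Big(\frac{\max\{k,m-k\}}{m-q}\Big)^q\le\frac1{\bar\omega}\Big(\frac{1-\rho}{1-\rho/2}\Big)^q.$$
For small $c$ and large $p_0$, Lemma 3.3 and Markov's inequality therefore give
$$\Pr[\operatorname{disc}(\pi)>\Delta/4]\le20\sqrt{(N+n)\max_s\pi(s)}\le\tfrac1{48}.$$
Hence the events $W\ge\bar\omega/2$, $\operatorname{disc}(\hat\pi)\ge\Delta$ and $\operatorname{disc}(\pi)\le\Delta/4$ hold together with probability at least $\bar\omega/96$.

*The excess.* When all three events hold,
$$\max_{\rm decoy}\hat G-\max_{\rm planted}\hat G\ge\tfrac38W\cdot\tfrac\Delta2\ge\tfrac3{32}\bar\omega\Delta,\qquad \max_{\rm planted}G-\max_{\rm decoy}G\ge\tfrac38\bar\omega\cdot\tfrac\Delta4=\tfrac3{32}\bar\omega\Delta.$$
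Since $6\gamma=\frac3{64}\bar\omega\Delta$, Corollary 2.3 gives excess at least $\frac3{64}\bar\omega\Delta$. By averaging, we can fix the permutation and the hashes, and hence the dataset, so that this happens with probability at least $\bar\omega/96$ over the plan. Finally, $\Delta=\Theta(\min\{1,\sqrt{N/n}\})$. ∎

*Discussion and applications.* For $2^{-c'p}\le\epsilon\le c'$, where $c'>0$ depends on $\rho$, the optimal number of splits is $\Theta((p+p^3/R)/\epsilon^2)$. Independent sampling attains the rate for $R=\infty$, by the upper-bound argument with $D$ fixed and $Q=2$. Repeated $K$-fold cross-validation with fixed $K$ and randomized balanced designs cannot improve its order. A fixed list of splits must be longer by a factor of order $p^2$. Removing that factor takes $\Theta(p^2)$ seeds, or $2\log_2p+O(1)$ random bits.

**Remark 1.** Our lower bounds need only the finitely many parameters supplied by Theorem 2.1(2) to be available to the tuner. They therefore hold for LASSO alone. They also hold on a box $[\lambda_{\min},\lambda_{\max}]^2$ as in [BKST22], chosen large enough for the dataset. The datasets are badly conditioned and this $\lambda_{\min}$ is very small. We thus rule out better bounds in terms of $p$, $\epsilon$ and the range of the loss, but not bounds that also use conditioning or $\lambda_{\min}$.

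### 3.2 Explicit Schedules

Theorem 3.1 shows that some fixed list of $O(p^3)$ splits achieves any given constant accuracy on all bounded datasets. The proof is probabilistic. An explicit construction, even of a much longer list, would settle a major problem in complexity theory.

**Theorem 3.4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Suppose a deterministic algorithm, given any sufficiently large even $m$, outputs in time $\mathrm{poly}(m)$ an equally weighted plan with $k=m/2$. Suppose this plan has excess at most $\epsilon_0$ on every bounded dataset with $p=m/2$. Then some language decidable in time $2^{O(d)}$ requires Boolean circuits of size $2^{\Omega(d)}$ at all large input lengths $d$. Consequently $\mathsf P=\mathsf{BPP}$.*

*Proof.* Let the plan have $n\le m^K$ splits. Given $d$, take the largest even $m$ with $m^{K+1}\le2^d$, so that $d=\Theta(\log m)$. Let $b=\lfloor c_1m\rfloor$ for a small absolute constant $c_1$. Choose the first two rows outside $V_1$ as controls, the first $b$ rows of $V_1$ as probes, and the first $d$ remaining rows as switches. This ensures $W>0$, in the notation of the previous proof.

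At length $d$ the language is $S_d=\{s(V_1),\dots,s(V_n)\}$. It is decidable in time $2^{O(d)}$.

Suppose $S_d$ has a Boolean circuit of size at most $b$. Each Boolean gate takes $O(1)$ ReLU gates. So Theorem 2.1 applies to a planted state with all outputs $\frac13$ and a decoy with all outputs $\frac12\mathbb I\{s\in S_d\}$. Their gains on the plan are $\frac59W$ and $\frac34W$ respectively.

Over all splits, the planted gain is $\frac59\bar\omega=(\frac5{36}+o(1))c_1$. The decoy gain is at most
$$\Pr[s(V)\in S_d]\le n\Big(\frac{m/2}{m-d}\Big)^d=O(1/m).$$
Take $\gamma=\min\{W,1/m\}/100$. For large $d$, Corollary 2.3 gives excess greater than $\epsilon_0:=c_1/10$, a contradiction. Thus $S_d$ needs more than $b=2^{\Omega(d)}$ gates, and Theorem A.4 applies. ∎

## 4 Extension to Leave-One-Out Cross-Validation

When $k=1$, the dependence on $\epsilon$ improves from quadratic to linear, for every number of examples.

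**Theorem 4.1.** *Let $k=1$, and consider plans with $n$ distinct, equally weighted folds.*

1. *On every bounded dataset with $m\ge n$, a uniformly random such plan has expected excess at most $400\,p/n$.*
2. *There are absolute constants $c,p_0>0$ such that, if $p_0\le p\le n$ and $m=2n$, every schedule of such plans has expected excess at least $c\,p/n$ on some bounded dataset.*

*Proof sketch.* Leverage scores sum to at most $p$, which keeps the leave-one-out score within $O(p/m)$ of the training error for all $\lambda$. The training error approaches its least-squares minimum as $\lambda\to0$ and is quadratic in the fit around that minimum. This curvature gives the rate $p/n$. For the lower bound, a decoy predicts well on exactly the probe rows that the plan inspects. The full proof is in Appendix D. ∎

Part 1 uses the fact that $\Lambda$ contains arbitrarily weak regularization.

## 5 Conclusions and Future Work

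We have given matching upper and lower bounds for both cross-validation applications of [BKST22]. For Monte Carlo cross-validation, neither the shared dataset nor a careful design of the splits improves on $p/\epsilon^2$ in the worst case, and a deterministic design costs $p^3/\epsilon^2$. For leave-one-out, the answer is $p/\epsilon$.

Our schedules do not look at the data. We leave open whether an efficient procedure can do better by choosing its splits from the data or from earlier fits. We also leave open the exact rates when $1<k\ll m$, or when a constant fraction is held out and $m\gg p$.

## References

- [BGS25] M.-F. Balcan, S. Goyal, D. Sharma. Distribution-dependent generalization bounds for tuning linear regression across tasks. arXiv:2507.05084.
- [BHLM19] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
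- [BKST22] M.-F. Balcan, M. Khodak, D. Sharma, A. Talwalkar. Provably tuning the ElasticNet across instances. NeurIPS, 2022.
- [BNS23] M.-F. Balcan, A. T. Nguyen, D. Sharma. New bounds for hyperparameter tuning of regression problems across instances. NeurIPS, 2023.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- [GJM12] B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. J. Computational Geometry, 2012.
- [IW97] R. Impagliazzo, A. Wigderson. P = BPP if E requires exponential circuits. STOC, 1997.
- [LNN26] T. Q. Le, A. T. Nguyen, V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.
- [LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
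- [MY12] J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML, 2012.
- [MZ03] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.
- [NN26] A. T. Nguyen, V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.
- [NUW26] I. Nachum, R. Urbanke, T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.
- [SC25] N. Sugishita, M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.
- [Sha93] J. Shao. Linear model selection by cross-validation. JASA, 1993.
- [Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
- [Tel16] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
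- [VW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- [ZH05] H. Zou, T. Hastie. Regularization and variable selection via the elastic net. JRSS B, 2005.

# Appendix

## A Classic results

The pseudo-dimension of a function class is the VC dimension of the sets $\{(x,t):h(x)\ge t\}$, as $h$ ranges over the class.

**Theorem A.1 ([GJ95]).** *Suppose a family of sets has $Q$ real parameters, and membership is given by a Boolean formula in $S$ polynomial inequalities of degree at most $K$ in the parameters and the point. Then its VC dimension is at most $2Q\log_2(8eKS)$.*

**Theorem A.2 (Symmetrization and chaining; see [VW96, Chapters 2.2, 2.3 and 2.6]).** *Let $\mathcal H$ be a class of $[0,4]$-valued functions on a finite set, with pseudo-dimension at most $P\ge1$. For independent $Z_1,\dots,Z_N$, not necessarily identically distributed,*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_j\big(h(Z_j)-\mathbb Eh(Z_j)\big)\Big|=O\big(\sqrt{P/N}\big).$$

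**Theorem A.3 (Contraction, [MZ03]).** *Let $U\subset\mathbb R^n$ be bounded, let $A:U\to\mathbb R$ be bounded, and let $\phi$ be $L$-Lipschitz on an interval containing all coordinates of points of $U$. For independent uniform signs $\varepsilon_j$,*
$$\mathbb E\sup_{u\in U}\Big[A(u)+\sum_j\varepsilon_j\phi(u_j)\Big]\le\mathbb E\sup_{u\in U}\Big[A(u)+L\sum_j\varepsilon_ju_j\Big].$$

**Theorem A.4 ([IW97]).** *If a language decidable in time $2^{O(d)}$ requires Boolean circuits of size $2^{\Omega(d)}$ at all large lengths $d$, then $\mathsf P=\mathsf{BPP}$.*

## B Lemmas and proof details for Section 2

*Proof of Lemma 2.2.* We show that the slacks are negligible, then that later nodes barely affect earlier ones, and then solve for each node.

*The slacks.* Let $T=[m]\setminus V$ and $K=\max_V\|2X_T^\top y_T\|_2$. Code rows have label zero, so $K$ does not depend on $M$. If $\beta=0$ then $\xi=0$. Otherwise, comparing the objective at $\beta$ and at $0$ gives
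$$\|y_T-X_T\beta\|_2\le\sqrt m,\qquad \lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2\le K\|\beta\|_2.$$
Hence $\lambda_1\le K$ and $\lambda_2\|\beta\|_2\le K$. The subgradients of the penalty, and the gradient of the loss on non-code rows, are thus bounded independently of $M$, $\lambda$ and $V$. By optimality, so is the gradient of the loss on code rows.

The change of coordinates from $\beta$ to $(a,\xi)$ does not involve $M$. In the new coordinates that gradient is $2M^2\Gamma_V\xi$, where $\Gamma_V=\sum v_iv_i^\top$ is summed over the code rows in $T$. There are at least $m-k-(d+2+b)\ge\dim\xi$ such rows. So $\Gamma_V$ is invertible, by the Vandermonde determinant.

There are finitely many splits, and therefore $\|\xi\|_\infty\le K'/M^2$ with $K'$ independent of $M$, $\lambda$ and $V$. For large $M$ this proves (a) and gives $\|\xi\|_\infty\le\eta^2$.

*The effect of later nodes.* Put $\mu_j=\lambda_1\delta_j+\lambda_2\delta_j^2$ and $\theta_j=\lambda_2\delta_j^2/\mu_j$. The penalty on a coordinate $\delta_jx$ is $\mu_j((1-\theta_j)|x|+\theta_jx^2)$.

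Fix all variables except $a_j$. The terms that involve $a_j$ are its *own terms*, namely its penalties and any training loss on its row, together with the penalties of later nodes. Let $A=\max_l|a_l|$. Since $\delta_l\le\eta^2\delta_j$ for $l>j$, the later penalties contribute a subgradient of absolute value at most
$$C\eta^2\mu_j\big((1-\theta_j)+\theta_j(1+A)\big). \tag{3}$$
Here and below, constants depend only on the nodes and their forms.

Each own term is convex in $a_j$ and is minimized at a point of absolute value at most $C(1+\max_{l<j}|a_l|)$. Suppose $a_j$ lies at distance $h>0$ outside the convex hull of these points. The own terms then have derivatives of the same sign, and the first coordinate of the node alone contributes at least $\mu_j((1-\theta_j)+2\theta_jh)$ in absolute value. When $C\eta^2<1$, this can be balanced by (3) only if $\theta_j>0$ and $h\le C\eta^2(1+A)$. Thus in every case
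$$|a_j|\le C\big(1+\max_{l<j}|a_l|\big)+C\eta^2(1+A).$$
Induction on $j$ gives $A\le C'(1+\eta^2(1+A))$, so $A=O(1)$ for small $\eta$. The subgradient from later nodes is therefore $\mu_je$ with $e=O(\eta^2)$.

From now on we drop the index $j$ and write $\operatorname{Sgn}$ for the subdifferential of the absolute value.

*Input nodes.* If the row is held out, then $0\in(1-\theta)\operatorname{Sgn}(a)+2\theta a+e$. This gives $a=0$ when $\theta\le\frac12$, and $|a|\le|e|$ otherwise.

If the row is in the training set, then
$$a=\frac{\operatorname{soft}\big(1-\mu e/2;\ \mu(1-\theta)/2\big)}{1+\mu\theta},\qquad\text{where }\operatorname{soft}(x;c)=x-\operatorname{clip}(x;c).$$
At $e=0$ this expression equals $\sigma$. Hence $|a-\sigma|\le\mu|e|/(1+\mu\theta)$, which is $O(\eta^2)$ if $\theta\ge\frac12$ or $\mu\le8$. In the remaining case the threshold exceeds $\mu/4>1+\mu/8$, so $a=\sigma=0$. This proves (b).

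*Clip nodes.* Write $u'=u+\xi'$ and $c=\min\{|L|,\kappa\}$. Note that $c=O(1)$ and $\kappa=\eta(1-\theta)/(4\theta)$. After division by $\mu$, the three quadratic penalties have derivative $4\theta a+O(\eta^2)$. Optimality thus reads
$$(1-\theta)(S+\eta\varsigma)+4\theta a=O(\eta^2), \tag{4}$$
for some $S\in\operatorname{Sgn}(a-L)+\operatorname{Sgn}(a+L+\xi)$ and $\varsigma\in\operatorname{Sgn}(a-u')$. Because $|\xi|\le\eta^2$:

- $S\ge0$ if $a>-|L|+\eta^2$, and $S\le0$ if $a<|L|-\eta^2$;
- $S=2\operatorname{sign}(a)$ if $|a|>|L|+\eta^2$.

In particular, $Sa\ge0$ whenever $|a|>\eta^2$. If $\theta\ge\frac12$, then (4) gives $a=O(\eta)$. Also $c\le\eta/4$, so (c) holds.

If $\theta<\frac12$, divide (4) by $\eta(1-\theta)$ to obtain
$$S/\eta+\varsigma+a/\kappa=O(\eta),$$
where $a/\kappa=0$ if $\kappa=\infty$. This rules out $|a|>|L|+\eta^2$. It also gives $|a|/\kappa\le1+O(\eta)$ whenever $|a|>\eta^2$. Hence $|a|\le c+O(\eta)$, which proves (c) if $a=u'$.

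Suppose $a<u'$, so that $\varsigma=-1$. Either $a\ge|L|-\eta^2$, or $S\le0$ and then $a/\kappa\ge1-O(\eta)$. In both cases $a\ge c-O(\eta)$. So $a=c+O(\eta)$ and $u\ge c-O(\eta)$, which proves (c). The case $a>u'$ is symmetric.

*Probe nodes.* The variable of a held-out probe occurs only in its own penalty, whose unique minimizer is $a=u$. This proves (d). ∎

## C Lemmas and proof details for Section 3

*Proof of Lemma 3.2.* On a finite input domain, an affine function $A$ of the inputs and gates takes finitely many values. So for large $K$ and any computed bit $e$,
$$\mathbb I\{A\ge0\}=(KA+1)_+-(KA)_+,\qquad eA=\big(A+K(2e-1)\big)_+-Ke.$$
Comparisons and products with bits therefore cost $O(1)$ gates. So does reading and removing the leading binary digit of a number.

For part 1, let $x(s)=\sum_i2^{i-1}s_i$. Let $P$ be a cubic polynomial whose four coefficients are independent and uniform in $[0,1)$. Evaluation at four distinct integers, modulo 1, is an endomorphism of the torus $(\mathbb R/\mathbb Z)^4$. Its Vandermonde determinant is nonzero, so it is surjective and preserves the uniform measure. The fractional parts of $P(x(s))$ are therefore uniform and 4-wise independent. We output their first $\log_2N$ digits.

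Multiplication by $x(s)$ is a sum of $q$ products with bits, so Horner's rule takes $O(q)$ gates. The value is below $2^{3q+2}$, so removing its integer part and reading the output takes $O(q)$ more.

For part 2, write the function as a table $T_{ijl}$ with $i,j,l\in[q]$. Compute indicator vectors $e,e',e''$ of the three indices, using one gate per entry. Store the numbers $A_{ij}=\sum_lT_{ijl}2^{-l}$ as weights. The expression $\sum_je'_j\big(\sum_iA_{ij}e_i\big)$ selects the required number with $q$ products. Read its $q$ digits and select one using $e''$. ∎

*Proof of Lemma 3.3.* Let $S_i=\sum_{s:I(s)=i}\pi(s)\chi(s)$, so that $\operatorname{disc}(\pi)=\sum_i|S_i|$. Since $\mathbb E\sum_iS_i^2=\sum_s\pi(s)^2\le\max_s\pi(s)$, the first claim follows from Cauchy–Schwarz.

For the second claim, condition on $I$. Set $v_i^2=\mathbb ES_i^2$ and $v=\sum_iv_i$. Four-wise independence gives $\mathbb ES_i^4\le3v_i^4$, so Hölder's inequality gives $\mathbb E|S_i|\ge v_i/\sqrt3$. Also $\mathbb E\operatorname{disc}(\pi)^2\le v^2$. By the Paley–Zygmund inequality, $\operatorname{disc}(\pi)\ge v/\sqrt{12}$ with probability at least $\frac1{12}$.

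Let $n(s)$ be the number of support points in the bucket of $s$. By Cauchy–Schwarz and then Jensen's inequality, summing over the support,
$$v\ge\sum_s\frac{\pi(s)}{\sqrt{n(s)}}\ge\Big(\sum_s\pi(s)n(s)\Big)^{-1/2}.$$
The last sum has expectation at most $1+n/N$ over $I$, so it is at most $2(1+n/N)$ with probability at least $\frac12$. Thus $\operatorname{disc}(\pi)\ge(24(1+n/N))^{-1/2}\ge\Delta$ with probability at least $\frac1{24}$. ∎

## D Lemmas and proof details for Section 4

Let $e_i(\lambda)$ be the leave-one-out residual on row $i$, and let $r_i(\lambda)$ be the residual of the fit on all rows. Let $h_i\in[0,1]$ be the $i$th diagonal entry of the projection onto the column space of $X$, so that $\sum_ih_i\le p$. The next lemma is an inequality form of the classical leave-one-out formula for least squares.

**Lemma D.1.** *On a bounded dataset, $0\le e_i(\lambda)^2-r_i(\lambda)^2\le8h_i$.*

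*Proof.* Let $\beta$ be the full fit, $\beta'$ the fit without row $i$, and $v=X(\beta-\beta')$. The vector $\beta'$ also solves the full problem with $y_i$ replaced by $y_i-e_i$. Subtract the two optimality conditions and take the inner product with $\beta-\beta'$. Monotonicity of the subdifferential of the penalty gives $\|v\|_2^2\le e_iv_i$.

Since $v$ lies in the column space, $v_i^2\le h_i\|v\|_2^2\le h_ie_iv_i$. So $v_i=he_i$ for some $h\in[0,h_i]$, and $r_i=(1-h)e_i$. The claim follows from $|e_i|\le2$. ∎

*Proof of Theorem 4.1(1).* Write $P$ for the average over all rows and $P_n$ for the average over the chosen folds. As $\lambda\to0$, the residual $r(\lambda)$ tends to the least-squares residual $r^\circ$. Lemma D.1 gives $\|r(\lambda)\|_\infty\le2$, and hence $\|r^\circ\|_\infty\le2$. Thus $u=r(\lambda)-r^\circ$ belongs to
$$U=\{u\in\operatorname{col}(X):\|u\|_\infty\le4\}.$$
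By orthogonality, $Pr(\lambda)^2=P(r^\circ)^2+Pu^2$. Lemma D.1 therefore gives
$$\mathrm{CV}(\lambda)-\inf\mathrm{CV}\le Pu^2+8p/m. \tag{5}$$

Define
$$Z=\sup_{u\in U}\big(Pu^2-2P_nu^2\big),\qquad Y=\sup_{u\in\operatorname{col}(X),\ Pu^2\le1}|P_n(ur^\circ)|.$$
Letting $\lambda\to0$ in Lemma D.1 shows that $\inf\widehat{\mathrm{CV}}\le P_n(r^\circ)^2+8P_nh$. Also $P_nr(\lambda)^2\le\widehat{\mathrm{CV}}(\lambda)$. So along a minimizing sequence,
$$P_nu^2\le8P_nh+2Y\sqrt{Pu^2}+o(1).$$
Using $Pu^2\le Z+2P_nu^2$ and $4Y\sqrt{Pu^2}\le\frac12Pu^2+8Y^2$, we obtain
$$Pu^2\le2Z+32P_nh+16Y^2+o(1). \tag{6}$$

It suffices to bound $\mathbb EZ$ and $\mathbb EY^2$ for $n$ independent uniform indices $i_1,\dots,i_n$. To see this, complete the set of those indices to a uniformly random $n$-set containing it. Given the completed set, the expected empirical measure is uniform on that set, by symmetry. Both $Z$ and $Y^2$ are convex in the empirical measure, so Jensen's inequality applies.

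Let $\phi_l$ be a basis of $\operatorname{col}(X)$ that is orthonormal under $P$. Then $Y^2=\sum_l(P_n(\phi_lr^\circ))^2$ and $P(\phi_lr^\circ)=0$. Hence $\mathbb EY^2\le4p/n$.

For $Z$, take an independent copy $P_n'$ and write $P'_n-2P_n=\frac32(P'_n-P_n)-\frac12(P'_n+P_n)$. Symmetrization and then Theorem A.3 give
$$\mathbb EZ\le\mathbb E\sup_{u\in U}\frac1n\sum_j\big(3\varepsilon_ju_{i_j}^2-u_{i_j}^2\big)\le\mathbb E\sup_{u\in U}\frac1n\sum_j\big(24\varepsilon_ju_{i_j}-u_{i_j}^2\big)\le\frac{144\,p}n.$$
The last step completes the square in a subspace of $\mathbb R^n$ of dimension at most $p$.

Finally, $\mathbb EP_nh\le p/m\le p/n$. By (5) and (6), the expected excess is at most $(288+32+64+8)\,p/n\le400\,p/n$. ∎

*Proof of Theorem 4.1(2).* Use no switch rows and $b=\Theta(p)$ probe rows, placed uniformly at random, with $b\ge2$. Planted states output $\frac13$ on every probe. A decoy specifies a set $A$ of probes. If $|A|\le b/2$, it outputs $\frac12$ on $A$ and 0 elsewhere. Otherwise it outputs 0 everywhere. This takes $O(b)$ gates, and we apply Theorem 2.1 with $\gamma=1/(100m)$.

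Every fold that holds out a probe is live. Over all folds, the planted gain is therefore $\frac59\cdot\frac bm$, and every decoy gain is at most $\frac38\cdot\frac bm$.

Let $J$ be the number of probes among the folds of the plan. Since $n=m/2$, the distribution of $J$ is symmetric about $b/2$, and $\Pr[J=0]\le2^{-b}$. So $1\le J\le b/2$ with probability at least $\frac14$.

In that event, the decoy whose set is these $J$ probes has gain $\frac34\cdot\frac Jn$ on the plan. The planted gain on the plan is $\frac59\cdot\frac Jn$, which is smaller by more than $6\gamma$. Corollary 2.3 gives excess at least
$$\frac{13}{72}\cdot\frac bm-6\gamma\ \ge\ \frac b{7m}=\Omega(p/n).$$
Averaging over the placement of the probes yields a fixed dataset with expected excess $\Omega(p/n)$. ∎
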